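# Approximating the Sticky Observation Robustness of POMDP Policies: Exponent k/2 and Its Optimality under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Kraske et al. (2026) ask for the largest deviation in a POMDP's observation model that a given finite-state controller tolerates. In their sticky variant, the deviation is fixed for the whole run. Their algorithm is at worst exponential in the number $k$ of free observation probabilities, and they leave better scaling open.

**Objectives:** We determine how far the scaling can be improved, measured by the exponent of the controller size $|N|$ for fixed $k$.

**Methods:** We approximate the value by a piecewise polynomial function of the observation model, using convexity in the spanning-forest formula for Markov chains. For lower bounds, we build controllers that read a truth assignment from the biases of their own sensors.

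**Results:** For discounted problems with slack $\epsilon$ in the value threshold, we compute the radius in time $|N|^{k/2}b^{O(k)}$ times a fixed polynomial in the input length. Here $b$ is logarithmic in $1/\epsilon$, the reward range and the effective horizon. Plain parameter lifting, the existing method, can require $\Omega(|N|^k)$ regions even at constant slack. Under the Strong Exponential Time Hypothesis (SETH), for $k\ge3$ and with the discount factor part of the input, no algorithm has exponent below $k/2$, even at constant slack on a two-state POMDP. This bound rises to $(1+\beta)k/2$ when $b$ may be as large as $|N|^\beta$, $0<\beta\le1$, and to $k$ without slack.

**Conclusions:** When $b=|N|^{o(1)}$, the exponent of parameter lifting can be halved, up to an additive constant. Under SETH it cannot be reduced further.

## 1 Introduction

A system may have few uncertain sensors and an elaborate controller. Consider an inspection station with a handful of gauges, whose controller counts readings, repeats doubtful measurements and cross-checks one gauge against another. Before deployment, a designer wants to know how much miscalibration this controller tolerates. The number of uncertain probabilities is small, so the cost of the analysis is governed by the size of the controller.

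Kraske et al. (2026) formalize this question for partially observable Markov decision processes (POMDPs). Their Robust Interval Search bisects over a radius $\delta$ and checks whether every observation model within distance $\delta$ keeps the value above a threshold. They consider two variants:

1. In the *non-sticky* variant the deviation may depend on the history, and the check takes polynomial time.
2. In the *sticky* variant one deviated model is used throughout. The check is a verification problem for a Markov chain with $k$ parameters, which they solve by parameter lifting.

They list a better-scaling sticky algorithm, and the effect of approximate value calculations, as future work. We show that the two questions are linked: the best possible exponent depends on the precision of the value calculation.

The reason is a difference between testing and measuring. A controller with $|N|$ nodes can test a probability against one threshold at resolution $1/|N|$, which suggests that $|N|^k$ regions must be examined. But it can distinguish only about $\sqrt{|N|}$ different values of that probability. We show that about $|N|^{k/2}$ regions suffice, however the controller combines its sensors, provided the regions may be long, thin and tilted.

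Our contributions are as follows. They are stated here for the discounted infinite horizon.

1. We approximate the value by a piecewise polynomial with $|N|^{k/2}$ pieces, up to logarithmic factors (Theorem 1). This count is optimal up to such factors (Proposition 1). It gives a sound algorithm for the sticky radius with slack in the threshold (Theorem 2).
2. We show unconditionally that plain parameter lifting can need order $|N|^k$ regions (Theorem 3).
3. Under SETH and for $k\ge3$, we rule out exponents below $k/2$, even for distinguishing a controller that no sticky deviation harms appreciably from one that a small deviation ruins (Theorem 4).
4. Under the same assumptions, we show that higher precision forces a larger exponent, up to $k$ when there is no slack (Theorem 5).

Theorems 1, 2 and 4 also cover a finite horizon $d$, with $d$ in place of $|N|$.

### 1.1 Related Work

*Sticky Uncertainty and Parametric Markov Chains*

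Stickiness was introduced by Bovy et al. (2024). When the number of parameters is unbounded, related verification problems are complete for the existential or universal theory of the reals (Junges et al. 2021; Suilen and Pérez 2026). These results do not identify an exponent for fixed $k$. For fixed $k$, Baier et al. (2020) give exact algorithms with exponent $O(k)$. Perturbation bounds (Solan 2003; see also Chonev 2019) justify grid search with about $(q/\epsilon)^k$ points for a $q$-state chain, when values are normalized and probabilities are bounded away from zero. We know of no earlier algorithm with exponent $k/2+O(1)$, and of no earlier SETH lower bound for this problem.

Parameter lifting is due to Quatmann et al. (2016). Heck et al. (2025) observe that it can require very many refinements, and reduce them by transforming the chain. Theorem 3 concerns lifting without such transformations. Theorems 4 and 5 apply to all methods.

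*Estimation with Finite Memory*

Leighton and Rivest (1986) use the Markov chain tree theorem to show that a $q$-state machine estimates the bias of a coin with mean squared error $\Omega(1/q)$. Berg et al. (2021) attain this rate with a deterministic machine built from about $\sqrt q$ tests of about $\sqrt q$ states each. This is the one-dimensional origin of our square root, and our subroutine Locate follows the same design.

*Convex Approximation and Reductions*

Halving the dimension in an exponent is familiar from the approximation of convex bodies (Dudley 1974), including by Macbeath regions (Arya et al. 2017). Our flat cells play the role of those regions, and we find them with the centered sections of Caffarelli (1996). Splitting variables into $k$ blocks is standard in SETH reductions (Pătraşcu and Williams 2010). Chonev (2019) and Junges et al. (2021) encode signed polynomials in Markov chains, as we do in Theorem 5. Theorem 3 uses the coin-unbiasing trick of von Neumann (1951).

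### 1.2 Outline

Section 2 gives preliminaries and Section 3 states the problem. Section 4 presents the algorithm. Section 5 treats parameter lifting, and Section 6 proves the lower bounds for all algorithms. The appendices contain two deferred proofs.

## 2 Preliminaries

The notation $O_k(\cdot)$ hides factors that depend only on $k$. The constants in the exponents $O(1)$ and $O(k)$ are absolute.

### 2.1 POMDPs and Finite-State Controllers

**Definition 1 (POMDP).** A POMDP consists of finite sets $S,A,O$ of states, actions and observations, transition probabilities $T(s'\mid s,a)$, nominal observation probabilities $Z_0(o\mid a,s')$, rewards $R(s,a)\in[R_{\min},R_{\max}]$, a discount factor $\gamma$, and an initial distribution $\mu_0$. All numbers are rational and written in binary.

**Definition 2 (FSC).** A finite-state controller consists of a set $N$ of nodes, an initial node $n_0$, an action map $\alpha:N\to A$, and a memory update $T_{FSC}:N\times O\to N$. An update that is undefined on impossible observations is completed arbitrarily.

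The value of the controller under an observation model $Z$ is
$$V(Z)=\mathbb E\sum_{0\le j<d}\gamma^jR(s_j,a_j).$$
Either $d=\infty$ and $\gamma<1$, or $d\ge1$ is finite and written in unary and $\gamma\le1$. We put
$$(H,D)=\begin{cases}(1/(1-\gamma),\ |N|)&\text{if }d=\infty,\\ (d,\ d)&\text{if }d<\infty.\end{cases}$$

### 2.2 Parameters

The number of free observation probabilities is
$$k=\sum_{a,s'}\big(|\operatorname{supp}Z_0(\cdot\mid a,s')|-1\big),$$
and we assume $k\ge1$. A row with support $o_1,\dots,o_{r+1}$ is generated by $r$ coins. They are tossed in order, and the output is $o_j$ if coin $j$ is the first to show heads, or $o_{r+1}$ if none does.

Let $p\in[0,1]^k$ list the biases of all coins, let $Z_p$ be the resulting model, and write $V(p)=V(Z_p)$. Every model whose supports lie in those of $Z_0$ has this form. At most $2k$ entries of $Z_p$ are nonconstant, and each is a polynomial of degree at most $k$.

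### 2.3 Results Used

**(F1) Forest formula** (Chaiken 1982; Freidlin and Wentzell 1984, Chapter 6). Consider a finite Markov chain that is absorbed almost surely, with transient block $P$. A *forest* chooses one outgoing edge at each transient state without forming a cycle. Its weight is the product of its edge probabilities. The total weight of all forests is $\det(\mathrm{Id}-P)>0$. The probability of absorption in $\top$ from a state is the fraction of this weight carried by forests that lead that state to $\top$.

**(F2) Centroids** (Bonnesen and Fenchel 1934). If a convex body $K\subset\mathbb R^k$ has centroid $0$, then $-K\subseteq kK$.

**(F3) Ellipsoid method** (Grötschel et al. 1988, Chapter 4). A Lipschitz convex function on a box, given by an evaluation oracle, can be minimized to a prescribed additive error in oracle-polynomial time. Given a convex body $K$ by a weak membership oracle, an inner ball and an outer ball, one can compute in oracle-polynomial time a rational point $z$ and matrix $W$ with
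$$z+WQ\subseteq K\subseteq z+\kappa WQ,\qquad Q=[-1,1]^k,$$
where $\kappa$ depends only on $k$. This is weak Löwner–John rounding, with a parallelepiped inscribed in the inner ellipsoid.

**(F4) Real algebra** (Renegar 1992; Basu et al. 2006). Consider $s$ polynomial equations and inequalities of degree at most $e\ge2$ in $v$ real variables. Solvability can be decided in time $(se)^{O(v)}$ times a fixed polynomial in the coefficient length. The solution set has $(se)^{O(v)}$ connected components.

SETH (Impagliazzo and Paturi 2001) is the hypothesis that for every $\eta>0$ there is a clause width for which satisfiability of CNF formulas with $v$ variables cannot be decided in time $O(2^{(1-\eta)v})$. All algorithms below are deterministic.

## 3 Sticky Robustness and Problem Statement

Fix a floor $\epsilon_p\ge0$ no larger than any positive entry of $Z_0$. Following Kraske et al., the ball $\mathcal B(\delta)$ consists of the observation models that differ from $Z_0$ by at most $\delta$ in each entry, vanish where $Z_0$ does, and are at least $\epsilon_p$ elsewhere. The *degradation* under $Z$ is $V(Z_0)-V(Z)$. The *sticky radius* for a threshold $\Delta\ge0$ is
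$$\delta_S(\Delta)=\max\{\delta\in[0,1]:\ V(Z_0)-V(Z)\le\Delta\ \text{ for all }Z\in\mathcal B(\delta)\}.$$

Their implementation computes values to a finite precision. The following problem allows such an error but keeps the answer sound.

**Problem 1 (Sticky Robustness with Slack).** Given a POMDP, an FSC, a horizon, a threshold $\Delta$ and a slack $0<\epsilon\le\min(\Delta,1/4)$, find $\hat\delta\in[0,1]$ with
$$\delta_S(\Delta-\epsilon)-\epsilon\ \le\ \hat\delta\ \le\ \delta_S(\Delta).$$

Let $I$ be the input length and $R^*=\max(1,R_{\max}-R_{\min})$. The *precision* of an instance is
$$b=\big\lceil\log_2(32kR^*H^2/\epsilon)\big\rceil .$$

**Table 1.** Exponent of $|N|$ for discounted instances of length $|N|^{O(1)}$, with $k\ge3$ fixed.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Plain parameter lifting, constant slack | $k$ (Theorem 3) | |
| $b=\lvert N\rvert^{o(1)}$ | $k/2$ under SETH (Theorem 4) | $k/2+O(1)$ (Theorem 2) |
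| $b\le\lvert N\rvert^{\beta}$, $0<\beta\le1$ | $(1+\beta)k/2$ under SETH (Theorem 5) | $k/2+O(\beta k)+O(1)$ (Theorem 2) |
| No slack in $\Delta$ | $k$ under SETH (Theorem 5) | $O(k)$ (Baier et al. 2020, with bisection) |

## 4 Solution Framework: Piecewise Polynomial Evaluation

We keep the outer bisection of Robust Interval Search and replace its inner check. The new check uses one approximation of the value, computed once for all $\delta$.

### 4.1 A Positive Form of the Value

Let $\bar R=(R-R_{\min})/R^*\in[0,1]$ and $h=\sum_{j<d}\gamma^j\le H$. Define
$$U(p)=h^{-1}\,\mathbb E\sum_{j<d}\gamma^j\bar R(s_j,a_j),\qquad\text{so that}\qquad V=h(R_{\min}+R^*U).$$
For $p\in(0,1)^k$ we use the odds $t_i=(1-p_i)/p_i$, and write $t^{-m}=\prod_it_i^{-m_i}$.

**Lemma 1.** *We have $U=f(t)/g(t)$, where*
$$f(t)=\sum_{m\in\{0,\dots,D\}^k}f_mt^{-m},\qquad g(t)=\sum_{m\in\{0,\dots,D\}^k}g_mt^{-m},\qquad 0\le f_m\le g_m,\qquad g\not\equiv0.$$
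*Both $f$ and $g$ can be evaluated exactly at positive rational points in polynomial time.*

*Proof.* Let $d=\infty$. Form a chain with transient states $(s,n)$ and $(s',n,j)$ and absorbing states $\top,\bot$.

- From $(s,n)$, move to $(s',n,1)$ with probability $\gamma T(s'\mid s,\alpha(n))$, to $\top$ with probability $(1-\gamma)\bar R(s,\alpha(n))$, and otherwise to $\bot$.
- Let the row $(\alpha(n),s')$ have support $o_1,\dots,o_{r+1}$. From $(s',n,j)$ with $j\le r$, toss its $j$th coin. Move to $(s',T_{FSC}(n,o_j))$ on heads and to $(s',n,j+1)$ on tails. From $(s',n,r+1)$, move to $(s',T_{FSC}(n,o_{r+1}))$.

Started from $\mu_0$ and $n_0$, this chain reaches $\top$ with probability $U$. Coin $i$ is tossed at $D_i\le|N|$ of its states, one for each node with the relevant action. So the weight of each forest is a nonnegative constant times
$$\prod_ip_i^{m_i}(1-p_i)^{D_i-m_i}=t^{-m}\prod_i(1-p_i)^{D_i}.$$
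Take $g=\det(\mathrm{Id}-P)/\prod_i(1-p_i)^{D_i}$ and $f=Ug$. By (F1), each forest contributes to $f$ a fixed fraction in $[0,1]$ of its contribution to $g$. Evaluation is linear algebra.

Let $d<\infty$. Toss all $k$ coins at each of the $d$ steps, whether or not they are used. Given the tosses, the expected normalized return lies in $[0,1]$ and does not depend on $p$. So we can take $g_m=\prod_i\binom d{m_i}$, that is, $g=\prod_i(1-p_i)^{-d}$, and $f=Ug$. Dynamic programming evaluates $U$. ∎

Each $t^{-m}$ is log-convex on $(0,\infty)^k$, and sums of log-convex functions are log-convex. Hence
$$\varphi=\ln g\ \text{ is convex on }(0,\infty)^k,\qquad |\partial_i\varphi(t)|\le D/t_i. \tag{1}$$

### 4.2 Flat Cells

The value is smooth wherever $\varphi$ is close to an affine function.

**Definition 3 (Flat Cell).** A *cell* is a pair $(z,W)$ with $W$ invertible and $z+WQ\subset(0,\infty)^k$. Its *core* is $z+\frac14WQ$. It is *flat* if
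$$g(z+Wu)\,g(z-Wu)\le2g(z)^2\qquad\text{for all }u\in\{-1,1\}^k.$$

**Lemma 2.** *Let $(z,W)$ be flat. The Taylor polynomial of total degree $b$ of $u\mapsto(f/g)(z+Wu)$ at $0$ has error at most $8\cdot2^{-b}$ on $\frac14Q$.*

*Proof.* Let $\ell(u)=\nabla\varphi(z)^{\mathsf T}Wu$ and $\psi(u)=\varphi(z+Wu)-\varphi(z)-\ell(u)$. By convexity, $\psi\ge0$. Flatness gives $\psi(u)+\psi(-u)\le\ln2$ at the vertices of $Q$. So $\psi\le\ln2$ at the vertices, and hence on all of $Q$.

Let $u$ be complex with $\|u\|_\infty\le1$. Then $t=z+Wu$ has positive real parts, and $|t^{-m}|\le(\operatorname{Re}t)^{-m}$. Thus
$$F(u)=\frac{f(z+Wu)e^{-\ell(u)}}{g(z)}\qquad\text{and}\qquad G(u)=\frac{g(z+Wu)e^{-\ell(u)}}{g(z)}$$
are holomorphic and have modulus at most $e^{\psi(\operatorname{Re}u)}\le2$.

Since $G(0)=1$ and $\nabla G(0)=0$, the Schwarz lemma on lines through $0$ gives $|G(u)-1|\le3\|u\|_\infty^2$. For $\|u\|_\infty\le\frac12$ we therefore have $|G|\ge\frac14$ and $|F/G|\le8$. By Cauchy's estimate on the same lines, the homogeneous part of degree $j$ of $F/G$ has modulus at most $8\cdot2^{-j}$ on $\frac14Q$. Sum over $j>b$. ∎

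**Lemma 3.** *One can list $O_k(D^{k/2})$ flat cells whose cores cover $[1,2]^k$. With an oracle for $g$, this takes $O_k(D^{k/2})$ polynomial-time computations.*

The full proof is in Appendix A. The idea is to add a quadratic $\frac\Lambda2|t-y|^2$ to $\varphi$, with $\Lambda$ of order $D$. Every point is the centroid of a sublevel set of bounded height, for a suitable center $y$. Such a set has diameter $O(D^{-1/2})$, so moving $y$ by a small multiple of $D^{-1/2}$ changes it only by a bounded factor. A grid of $O_k(D^{k/2})$ centers therefore suffices.

### 4.3 The Algorithm and Its Analysis

To stay away from the boundary, put $\rho=2^{-b}$ and, for $p\in[0,1]^k$,
$$p_i'=\rho+(1-2\rho)p_i,\qquad \hat t_i(p)=(1-p_i')/p_i'\in[2^{-b},2^b].$$

**Theorem 1.** *In time $O_k(D^{k/2}b^{O(k)}I^{O(1)})$ one can compute $O_k(D^{k/2}b^k)$ pieces $(z,W,\tilde V)$, each a cell together with a polynomial of degree at most $b$, such that:*

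1. *for every $p\in[0,1]^k$, we have $\hat t(p)=z+Wu$ for some piece and some $u\in\frac14Q$;*
2. *whenever this equation holds, $|\tilde V(u)-V(p)|\le\epsilon/2$.*

*Proof.* Split $[2^{-b},2^b]^k$ into $(2b)^k$ boxes $\prod_i[2^{e_i},2^{e_i+1}]$. Rescaling coordinates preserves both the form of $g$ and flatness. So Lemma 3 applies to each box, which gives (1).

For each cell, let $\tilde U$ be the polynomial of Lemma 2 and put $\tilde V=h(R_{\min}+R^*\tilde U)$. Since $|p_i'-p_i|\le\rho$, the runs under $p$ and $p'$ can be coupled to separate with probability at most $k\rho$ per step. Hence
$$|U(p)-U(p')|\le h^{-1}\sum_{j<d}\gamma^jjk\rho\le kH\rho .$$
With Lemma 2, the error in $V$ is at most $HR^*(kH+8)2^{-b}\le9kR^*H^22^{-b}<\epsilon/2$. This gives (2).

It remains to compute $\tilde U$. Fix $u\in\{0,\dots,b\}^k$. On the line $t=z+\zeta Wu$, both $f(t)\prod_it_i^D$ and $g(t)\prod_it_i^D$ are polynomials in $\zeta$ of degree at most $kD$. Interpolate them from exact evaluations with $0\le\zeta\le1/b$. Divide them as power series to order $b$ and sum the coefficients, which gives $\tilde U(u)$. Finally, interpolate $\tilde U$ from these $(b+1)^k$ values. This costs $O_k(b^{O(k)}I^{O(1)})$ per cell. ∎

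**Algorithm 1 (Interval Search over Flat Cells).**

1. Compute $V(Z_0)$ and the pieces of Theorem 1.
2. Call a radius $\delta$ *rejected* if, for some piece, there are $p\in[0,1]^k$ and $u\in\frac14Q$ with
$$Z_p\in\mathcal B(\delta),\qquad p_i'\,\big(1+(z+Wu)_i\big)=1\ \text{ for all }i,\qquad \tilde V(u)<V(Z_0)-\Delta+\epsilon/2 .$$
Otherwise call it *accepted*.
3. If $1$ is accepted, return $1$. Otherwise bisect $[0,1]$, keeping an accepted lower end and a rejected upper end, until they differ by at most $\epsilon$. Return the lower end.

**Theorem 2.** *Algorithm 1 solves Problem 1 in time $O_k(D^{k/2}b^{O(k)}I^{O(1)})$, where $D=|N|$ for the discounted infinite horizon and $D=d$ for a finite horizon.*

*Proof.* The equations in step 2 say that $\hat t(p)=z+Wu$. If $\delta$ is accepted, Theorem 1 gives $V(Z)\ge V(Z_0)-\Delta$ on $\mathcal B(\delta)$, so $\delta\le\delta_S(\Delta)$. If $\delta$ is rejected, some model in $\mathcal B(\delta)$ has degradation above $\Delta-\epsilon$, so $\delta>\delta_S(\Delta-\epsilon)$. In particular, $0$ is accepted, and the output satisfies Problem 1.

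There are $O(b)$ checks. Each consists of one system per piece, with $2k$ variables and $O(k)$ constraints of degree at most $\max(b,k)$. The time bound follows from (F4). ∎

## 5 A Lower Bound for Parameter Lifting

All our lower bounds use the following POMDP. Only its discount factor varies with the instance.

**Definition 4 (The POMDP $\mathcal M_k$).** States and observations are $\{0,1\}$, and the initial state is $0$. The actions are $\mathrm{probe}_1,\dots,\mathrm{probe}_k$, flip, gain, lose and idle. Flip leads to a uniformly random state, and every other action leads to state $0$. We set $Z_0(1\mid\mathrm{probe}_i,0)=\frac12$. Every other row of $Z_0$ reports the new state exactly. Gain has reward $1$, lose has reward $-1$, and all other rewards are $0$. The floor is any fixed $\epsilon_p\le\frac14$.

This POMDP has exactly $k$ parameters, $p_i=Z(1\mid\mathrm{probe}_i,0)$. For $\delta\le\frac14$, the ball is $[\frac12-\delta,\frac12+\delta]^k$. Flip supplies a fair bit under every admissible model.

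The *lifted value* of a box of parameters is the least value obtainable when each state of the product chain may use its own point of the box. Plain parameter lifting certifies a radius $\delta$ by covering $\mathcal B(\delta)$ with boxes of lifted value at least $V(Z_0)-\Delta$.

**Theorem 3.** *For all $k,L\ge1$ there is an FSC for $\mathcal M_k$ with $O(k^2L)$ nodes, and a discount factor with $H=O(k^2L^2)$, such that no sticky model has degradation above $0.01$. Nevertheless, for $\Delta=0.9$ and $0<\delta\le\frac14$, every certifying cover of $\mathcal B(\delta)$ has at least $(2\delta L)^k$ boxes.*

*Proof.* The controller has $k$ stages. In stage $i$ a counter starts at $0$. Each round plays $\mathrm{probe}_i$ twice and adds the first observation minus the second to the counter. At $100kL$, the controller plays lose and then idles forever. At $-L$, it starts the next stage, or idles forever if $i=k$.

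Under a sticky model every counter is a symmetric walk. So lose is played with probability at most $k/(100k+1)$, and $-0.01\le V(p)\le0$ for all $p$.

Shrinking a box cannot lower its lifted value, so assume that all boxes lie in $\mathcal B(\delta)\subseteq[\frac14,\frac34]^k$. Suppose a box has $i$th side $[x,y]$ with $y-x\ge1/L$. In stage $i$, use $y$ for the first probe of each round and $x$ for the second. In the other stages use one fixed point of the box. In stage $i$, the ratio of down to up probabilities is
$$\frac{x(1-y)}{y(1-x)}\le e^{-4(y-x)}\le e^{-4/L},$$
because $\ln(p/(1-p))$ has derivative at least $4$. This counter ever reaches $-L$ with probability at most $e^{-4}<0.02$. So lose is played by the end of stage $i$ with probability above $0.98$.

An earlier stage moves with probability at least $\frac38$ per round, so it lasts at most $\frac83\cdot100kL^2$ rounds in expectation. Stage $i$ has drift at least $1/L$ and lasts at most $100kL^2$ rounds in expectation. These stages take at most $600k^2L^2$ steps in expectation. With $H=60000k^2L^2$, the bound $\gamma^j\ge1-j/H$ shows that the lifted value is at most $-0.97<V(Z_0)-0.9$.

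So every box in a certifying cover has all sides shorter than $1/L$. Comparing volumes proves the claim. ∎

For fixed $k$, $\delta$ and $\epsilon$, these instances need $\Omega(|N|^k)$ boxes, while Algorithm 1 solves them in time $|N|^{k/2+O(1)}$.

## 6 Lower Bounds for All Algorithms

### 6.1 Reading a Sensor's Bias

A *subroutine* is a part of an FSC with one entry node and several exits. Each call site receives its own copy. Fix a power of two $\delta_0\le\frac14$, an integer power of two $M$, and an integer $L\ge1$. Put
$$w=\frac{\delta_0}{8M},\qquad c_j=\tfrac12+4jw\quad(1\le j\le M),\qquad \xi=e^{-2Lw}.$$
We call the $c_j$ *centers*. Every number $\theta$ used below lies in $[\frac12,\frac12+\delta_0]$ and has at most $q$ binary digits.

- **Diff$(i,\theta)$** plays $\mathrm{probe}_i$ to get a bit $X$. It then compares fair bits with the digits of $\theta$ to get an independent bit $X'$ of mean $\theta$. It returns $X-X'$, which has mean $p_i-\theta$. It uses $O(q)$ nodes and at most $q+1$ steps.
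- **Above$(i,\theta)$** sums calls of Diff$(i,\theta)$ until the sum reaches $L$ (answer yes) or $-L$ (answer no).
- **Locate$(i)$** calls Above$(i,c_j-w)$ and Above$(i,c_j+w)$ for $j=1,\dots,M$ in turn. It returns the first $j$ with answers (yes, no), or $\bot$ if there is none. It uses $O(MLq)$ nodes.

**Lemma 4.** *Let $j(p_i)$ be the index of a center nearest to $p_i$.*

1. *Locate$(i)$ returns $j(p_i)$ or $\bot$ with probability at least $1-M\xi$.*
2. *If $p_i$ is at distance at least $2w$ from all centers, as $\frac12$ is, it returns $\bot$ with probability at least $1-M\xi$.*
3. *If $|p_i-c_j|\le w/2$, it returns $j$ with probability at least $1-2M\xi$.*
4. *Its expected duration is $O(qML^2)$ for all $p_i$, and $O(qLw^{-1}\log(2M))$ if $p_i$ is a center.*

The proof is in Appendix B. A first consequence needs no complexity assumption.

**Proposition 1.** *For fixed $k$ and $\epsilon=\frac14$, there are arbitrarily large discounted instances with $b=O(\log|N|)$ on which any family of pieces as in Theorem 1 has at least $|N|^{k/2}/(\log|N|)^{O(k)}$ members.*

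*Proof.* Take $\delta_0=\frac14$, and $L=O(M\log M)$ with $\xi\le1/(1000kM)$. The controller calls Locate$(1)$, …, Locate$(k)$, plays lose if none returns $\bot$, and then idles. It has $O_k(M^2\log^2M)$ nodes. Let $H$ be $1000$ times the expected duration bound from Lemma 4(4).

By Lemma 4, $V\le-0.99$ at the $M^k$ points whose coordinates are all centers. Also $V\ge-0.01$ on the hyperplanes $p_i=c_j+2w$, which separate these points. For each piece, consider the set of $p$ for which $\hat t(p)=z+Wu$ with $u\in\frac14Q$ and $\tilde V(u)\le-\frac12$. These sets cover the $M^k$ points and avoid the hyperplanes. By (F4), each has $O_k(b^{O(k)})$ components, and each component contains at most one of the points. ∎

### 6.2 Constant Slack

In both reductions, the input is a CNF formula of fixed clause width with $v$ variables and $1\le m\le\mathrm{poly}(v)$ clauses. We assume that $k$ divides $v$ and split the variables into $k$ equal blocks. An assignment to a block *satisfies* a clause if it makes one of its literals true. Factors $\mathrm{poly}(v)$ may depend on all fixed quantities, including the clause width.

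**Theorem 4.** *Assume SETH, and fix $k\ge3$, $\eta>0$ and $0<\delta_0\le\frac14$. No algorithm running in time $O(|N|^{k/2-\eta})$ distinguishes the following cases for an FSC on $\mathcal M_k$ whose value always lies in $[-1,0]$:*

1. *no sticky model has degradation above $0.01$;*
2. *some model in $\mathcal B(\delta_0)$ has degradation above $0.99$.*

*This holds for $d=\infty$ with $\gamma=1-1/|N|$, and for $d=|N|$ with $\gamma=1$. The same bound holds for Problem 1 with $\Delta=\frac12$ and $\epsilon=\frac14$.*

*Proof.* Decrease $\delta_0$ to a power of two. Let $M=2^{v/k}$, and identify the assignments to each block with $1,\dots,M$. Choose $L=M\,\mathrm{poly}(v)$ so that $\xi\le1/(1000kmM)$. Here $q=O(v)$.

The controller examines the clauses in order. For each clause it calls Locate$(1)$, …, Locate$(k)$ until a call returns an assignment that satisfies the clause. If none does, it idles forever. If all clauses pass, it plays lose once and then idles. It has $O(mkMLq)=M^2\mathrm{poly}(v)$ nodes.

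When all $p_i$ are centers, Lemma 4(4) bounds the expected time before it plays lose or idles by some $T_0=M^2\mathrm{poly}(v)$. Add unreachable nodes so that $|N|\ge1000T_0$. In both horizon settings, a reward at time $j$ then has weight at least $1-j/|N|$.

*Unsatisfiable formula.* Fix any $p$. The indices $j(p_1),\dots,j(p_k)$ form an assignment, which falsifies some clause. By Lemma 4(1), that clause passes with probability at most $kM\xi\le0.001$. So $V(p)\ge-0.001$, and case 1 holds.

*Satisfiable formula.* By Lemma 4(2), applied to the first clause, $V(Z_0)\ge-0.001$. Let $(j_1,\dots,j_k)$ satisfy the formula and put $p_i=c_{j_i}$. This model lies in $\mathcal B(\delta_0)$. By Lemma 4(3), all calls return the intended index with probability at least $1-2kmM\xi\ge0.998$. Thus $V(p)\le-0.998+T_0/|N|\le-0.997$, and case 2 holds.

We have $|N|=2^{2v/k}\mathrm{poly}(v)$, so the construction takes time at most $2^{2v/3}\mathrm{poly}(v)$. The assumed algorithm takes time $2^{(1-2\eta/k)v}\mathrm{poly}(v)$. The saving does not depend on the clause width, which contradicts SETH.

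Finally, a solution of Problem 1 is at least $\frac34$ in case 1 and less than $\frac14$ in case 2. ∎

### 6.3 Higher Precision

Small differences in value let a controller use more digits of each bias. It can multiply outputs of Diff to obtain a polynomial with prescribed zeros.

**Theorem 5.** *Assume SETH, and fix $k\ge3$, $\eta>0$ and $0<\beta\le1$. No algorithm solves Problem 1 in time $O(|N|^{(1+\beta)k/2-\eta})$ on all discounted instances on $\mathcal M_k$ with $b\le|N|^\beta$ and $I=O(|N|\log|N|)$.*

*Moreover, on discounted instances on $\mathcal M_k$ of this length, no algorithm approximates $\delta_S(\Delta)$ itself within additive error $\frac13$ in time $O(|N|^{k-\eta})$.*

*Proof.* Take $\delta_0=\frac14$, and put
$$N_0=2^{2v/((1+\beta)k)},\qquad B=2^{\lfloor\beta\log_2N_0\rfloor},\qquad M=2^{v/k}/B .$$
Then $M\ge1$, $B\le N_0^\beta$ and $M^2B\le2N_0$. Identify the assignments to each block with the pairs $(j,l)$, where $1\le j\le M$ and $0\le l<B$. Put
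$$\nu=\frac w{2B},\qquad\theta_{j,l}=c_j+l\nu,\qquad\Gamma=2^{-k}(\nu/2)^{2Bk}.$$
Each $\theta_{j,l}$ is within $w/2$ of $c_j$ and has $q=O(v)$ digits. Also $\log(1/\Gamma)=O(Bv)$. Choose $L=MB\,\mathrm{poly}(v)$ so that $\xi\le\Gamma/(24kmM)$.

For each clause $C$ in turn, the controller does the following.

1. It sets a register $Y\in\{-1,0,1\}$ to $1$.
2. For $i=1,\dots,k$, it calls Locate$(i)$. If the result is $j\ne\bot$, then for every $l$ such that the assignment $(j,l)$ to block $i$ satisfies $C$, it calls Diff$(i,\theta_{j,l})$ twice and multiplies $Y$ by both results.
3. It collects reward $Y$ by playing lose, idle or gain.

After the last clause it idles forever. It has $O(mk(ML+MB)q)\le N_0\,\mathrm{poly}(v)$ nodes.

Let $V^\circ(p)$ be its expected undiscounted reward. By independence,
$$V^\circ(p)=\sum_C\prod_{i=1}^k\ \sum_{j\in\{1,\dots,M,\bot\}}\Pr[\mathrm{Locate}(i)=j]\;\Pi_{C,i,j},$$
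where $\Pi_{C,i,\bot}=1$ and
$$\Pi_{C,i,j}=\prod_{l:\ (j,l)\text{ satisfies }C}(p_i-\theta_{j,l})^2 .$$
In particular, each clause contributes a number in $[0,1]$.

*Unsatisfiable formula.* Fix any $p$. Let $j_i=j(p_i)$, and let $l_i$ minimize $|p_i-\theta_{j_i,l}|$. The assignment $((j_i,l_i))_i$ falsifies some clause $C$. Every $l$ occurring in $\Pi_{C,i,j_i}$ differs from $l_i$, so $|p_i-\theta_{j_i,l}|\ge\nu/2$. Hence $\Pi_{C,i,j_i}\ge(\nu/2)^{2B}$. Locate$(i)$ returns $j_i$ or $\bot$ with probability at least $\frac12$. Therefore $V^\circ(p)\ge\Gamma$, and
$$V^\circ(Z_0)-V^\circ(p)\le m-\Gamma .$$

*Satisfiable formula.* By Lemma 4(2), $V^\circ(Z_0)\ge m(1-kM\xi)$. Let $((j_i,l_i))_i$ satisfy the formula and put $p_i=\theta_{j_i,l_i}$. This model lies in $\mathcal B(\frac14)$. Every clause $C$ has a block $i$ with $\Pi_{C,i,j_i}=0$. By Lemma 4(3), $V^\circ(p)\le2mM\xi$. Thus
$$V^\circ(Z_0)-V^\circ(p)\ge m-3kmM\xi\ge m-\Gamma/8 .$$

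*Discounting.* By Lemma 4(4), the expected time to finish all clauses is at most some $T_0=2^{O(v)}$, for every $p$. Let $1-\gamma$ be the largest power of two not exceeding $\Gamma/(8mT_0)$. At most $m$ nonzero rewards are collected, so $|V-V^\circ|\le m(1-\gamma)T_0\le\Gamma/8$ everywhere.

Put $\Delta=m-\Gamma/2$ and $\epsilon=\Gamma/8$. For an unsatisfiable formula, all degradations are at most $m-\frac34\Gamma\le\Delta-\epsilon$, so $\delta_S(\Delta-\epsilon)=\delta_S(\Delta)=1$. For a satisfiable formula, some model in $\mathcal B(\frac14)$ has degradation at least $m-\frac38\Gamma>\Delta$, so $\delta_S(\Delta)<\frac14$. A solution of Problem 1 decides satisfiability, and so does an approximation of $\delta_S(\Delta)$ within $\frac13$.

The precision $b$ and the lengths of $\gamma,\Delta,\epsilon$ are at most $B\,\mathrm{poly}(v)$. Pad the controller to $|N|=N_0\,\mathrm{poly}(v)$ nodes so that all of them are at most $|N|^\beta$. The construction takes time at most $2^{2v/3}\mathrm{poly}(v)$, and
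$$|N|^{(1+\beta)k/2-\eta}=2^vN_0^{-\eta}\,\mathrm{poly}(v).$$
This contradicts SETH. The last claim is the case $\beta=1$. ∎

## 7 Conclusion and Future Work

For discounted sticky robustness with $k$ parameters and $b=|N|^{o(1)}$, the exponent of the controller size can be brought down to $k/2+O(1)$. Plain parameter lifting has exponent at least $k$. Under SETH the coefficient $\frac12$ is optimal, and it is lost once the precision is a positive power of $|N|$.

Several questions remain. The additive constant in the exponent is not determined. For $b=|N|^\beta$, our bounds agree in form but not in the coefficient of $\beta k$. The hard controllers are designed for the reductions and are not optimal policies, so controllers produced by POMDP solvers may be easier. Finally, Algorithm 1 has not been implemented, and its constants grow quickly with $k$. Flatness can be tested with $2^k+1$ determinants, which may make it useful as a splitting rule in existing tools.

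## A Proof of Lemma 3

Let $X=[\frac12,\frac52]^k$, and write $|\cdot|$ for the Euclidean norm. Put
$$\Lambda=128(k+1)D,\qquad r=\sqrt{8(k+1)/\Lambda}=\frac1{4\sqrt D},\qquad\sigma=(k+1)(k+3),$$
$$\Phi_y(t)=\varphi(t)+\tfrac\Lambda2|t-y|^2\qquad(t\in X,\ y\in\mathbb R^k).$$
Let $\mathcal Y\subset[0,3]^k$ be a rational grid that comes within distance $1/(2\Lambda r)$ of every point of $[0,3]^k$. Since $\Lambda r=32(k+1)\sqrt D$, we can take $|\mathcal Y|=O_k(D^{k/2})$.

**Construction.** For each $y\in\mathcal Y$, do the following.

1. Compute a rational $\lambda_y$ with $k+2\le\lambda_y-\min_X\Phi_y\le k+3$. Let $K_y=\{t\in X:\Phi_y(t)\le\lambda_y\}$.
2. Compute $z_y,W_y$ with $z_y+W_yQ\subseteq K_y\subseteq z_y+\kappa W_yQ$.
3. Let $W_y'=W_y/(10\sigma)$. Form the candidates $(z_y+\frac12W_y'j,\ W_y')$ for $j\in\mathbb Z^k$ with $\|j\|_\infty\le\lceil20\sigma\kappa\rceil$. Their cores cover $K_y$. Keep those candidates that are flat cells.

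Steps 1 and 2 use (F3). By (1), $\Phi_y$ is convex and $O_k(D)$-Lipschitz on $X$, and it can be evaluated to any precision from $g$. A near-minimizer gives a ball of radius $\Omega_k(1/D)$ inside $K_y$.

Approximate values of $\Phi_y$ also give a weak membership oracle. Indeed, the minimum lies at least $k+2$ below $\lambda_y$. By convexity along the ray from the minimizer, a point whose value is within a small $\zeta$ of $\lambda_y$ is within $O_k(\zeta)$ of the boundary of $K_y$.

Step 3 uses $O_k(1)$ exact evaluations of $g$. So the number of cells and the running time are as claimed. It remains to show that every $x\in[1,2]^k$ lies in the core of a cell that is kept.

**A sublevel set centered at $x$.** Let
$$\omega_y(t)=\Phi_y(t)-\Phi_y(x)=\omega_0(t)-\Lambda\langle y,t-x\rangle,\qquad J(y)=\int_X\max\big(1-\omega_y(t),0\big)\,dt .$$
The function $J$ is continuous. It tends to infinity with $|y|$, because $x$ is interior to $X$. So it has a minimizer $y^*$.

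Since $\omega_y$ is strictly convex, the set $\{\omega_y=1\}$ has measure zero. Hence $J$ is differentiable, with
$$\nabla J(y)=\Lambda\int_{\{\omega_y\le1\}}(t-x)\,dt .$$
Write $\omega=\omega_{y^*}$. Then the convex body $K=\{t\in X:\omega(t)\le1\}$ has centroid $x$. Put $K_0=K-x$.

Let $t\in K$. By (F2), $t'=x-(t-x)/k$ lies in $K$. Since $x=(t+kt')/(k+1)$ and $\omega(x)=0$, convexity gives $0\le\omega(t)+k\omega(t')$. Therefore
$$-k\le\omega\le1\quad\text{on }K.$$

For any $t,t'\in K$, the quadratic term gives
$$-k\le\omega\big(\tfrac{t+t'}2\big)\le1-\tfrac\Lambda8|t-t'|^2 .$$
So $K$ has diameter at most $r\le\frac14$. In particular, $K$ lies in the interior of $X$, and $\omega=1$ on its boundary.

The minimizer $t_0$ of $\omega$ lies in $K$, so $y^*=t_0+\nabla\varphi(t_0)/\Lambda$. By (1), $|\partial_i\varphi(t_0)|\le2D$. Hence $y^*\in[0,3]^k$.

**Rounding the center.** Choose $y\in\mathcal Y$ with $|y-y^*|\le1/(2\Lambda r)$. On $K$ we have $|\omega_y-\omega|\le\Lambda|y-y^*|\,r\le\frac12$. Thus $-k-\frac12\le\omega_y\le\frac32$ on $K$, and $\omega_y\ge\frac12$ on the boundary of $K$. Since $\omega_y(x)=0$, convexity gives
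$$\omega_y(x+se)\ge s/2\qquad\text{for }e\in\partial K_0,\ s\ge1,\ x+se\in X. \tag{2}$$

It follows that $-k-\frac12\le\min_X\omega_y\le0$. So $K_y$ is a sublevel set of $\omega_y$ at a level in $[\frac32,k+3]$. Together with (2), this gives
$$K\subseteq K_y\subseteq x+2(k+3)K_0 .$$
By (F2), $K_0-K_0\subseteq(k+1)K_0$. Hence $2W_yQ\subseteq K_y-K_y\subseteq2\sigma K_0$, that is,
$$W_y'Q\subseteq\tfrac1{10}K_0 . \tag{3}$$

**Flatness.** Since $x\in K_y$, it lies in the core of some candidate $(z,W_y')$. Let $E=\frac54W_y'Q$. Then $z+W_y'Q\subseteq x+E$, and $E=-E\subseteq\frac18K_0$ by (3). In particular, the candidate lies in $K$ and is a cell.

For $e\in E$, convexity gives $\omega(x+e)\le\frac18$ and $\omega(x+e)\ge-\omega(x-e)\ge-\frac18$. The function $\omega-\varphi$ is a convex quadratic, so its second differences are nonnegative. Thus for all $u\in Q$,
$$\varphi(z+W_y'u)+\varphi(z-W_y'u)-2\varphi(z)\le\omega(z+W_y'u)+\omega(z-W_y'u)-2\omega(z)\le\tfrac12<\ln2 .$$
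The candidate is flat and is kept. ∎

## B Proof of Lemma 4

Write $p=p_i$. A call of Diff$(i,\theta)$ returns $1$ with probability $p(1-\theta)$ and $-1$ with probability $(1-p)\theta$. The sum of these is at least $\frac14$, because $\frac12\le\theta\le\frac34$. Write their ratio as $e^{2x}$, interpreting $p\in\{0,1\}$ as limits. Since $\ln(p/(1-p))$ has derivative at least $4$, we have $|2x|\ge4|p-\theta|$.

By the gambler's ruin formula, if $p\ne\theta$, then Above$(i,\theta)$ misreports the sign of $p-\theta$ with probability
$$\frac1{1+e^{2L|x|}}\le e^{-4L|p-\theta|}.$$
This is at most $\xi$ when $|p-\theta|\ge w/2$.

If $|p-c_j|\ge2w$, returning $j$ requires a wrong answer at whichever of $c_j\pm w$ is nearer to $p$. This has probability at most $\xi$. Every center other than the chosen nearest one is at distance at least $2w$ from $p$. A union bound gives parts 1 and 2.

If $|p-c_j|\le w/2$, all $2M$ thresholds are at distance at least $w/2$ from $p$. When all answers are right, Locate returns $j$. This gives part 3.

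The expected number of nonzero steps in Above is $L\tanh(Lx)/\tanh x\le L^2$, with value $L^2$ at $x=0$. So Above makes at most $4L^2$ calls of Diff in expectation. This gives the first bound in part 4.

By Wald's identity, Above also makes at most $L/|p-\theta|$ calls in expectation. If $p$ is a center, the differences $\theta-p$ are distinct odd multiples of $w$, of absolute value at most $4Mw$. Summing over the thresholds gives $O(Lw^{-1}\log(2M))$ calls, each of at most $q+1$ steps. ∎
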